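# Faster Exact and Approximate Algorithms for the Minmax Regret 1-Median Problem on a General Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minmax regret 1-median problem on a graph with $n$ vertices, $m$ edges, known edge lengths, and interval vertex weights. The best previous algorithm, due to Yu, Lin, and Wang, takes $O(mn^2+n^3\log n)$ time and $O(n^3)$ space. We give a deterministic algorithm that takes $O(mn^2)$ time and $O(n^2)$ space. We then gain a polynomial factor in three settings. If the edge lengths are integers whose average is at most $L\ge 1$, the problem is solved exactly in $O(\sqrt L\,mn^{1.686})$ time. For arbitrary lengths and any fixed $\varepsilon>0$, a $(1+\varepsilon)$-approximate solution is found in $O(mn+n^2\log n)$ expected time. Finally, for arbitrary lengths, an exact solution is found in expected time polynomially below $mn^2$ whenever few edges contain a nearly optimal point.

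**Keywords:** Location theory, minmax regret optimization, medians, prune and search, random sampling.

## 1 Introduction

The 1-median problem asks for a point of a network that minimizes the weighted sum of the distances to the vertices. It has been a basic model of facility location since the work of Hakimi [17]. The weights stand for demands, and a site must usually be chosen before the demands are known. In the minmax regret model [22], only an interval is given for each weight. A site is then judged by the largest amount by which its cost can exceed the cost of the site that is best in hindsight.

On a tree, the complexity of the minmax regret 1-median problem is settled. After the algorithms of Chen and Lin [12] and of Averbakh and Berman [4,5], the time was reduced to $O(n\log n)$ by Yu, Lin, and Wang [28,29] and by Brodal, Georgiadis, and Katriel [9], and then to $O(n)$ by Bhattacharya, Kameda, and Song [6]. General graphs have seen less progress. With uncertain edge lengths, the problem is strongly NP-hard [3]. With known edge lengths and uncertain vertex weights, which is the case treated here, Averbakh and Berman [4] solved it in $O(mn^2\log n)$ time. Yu, Lin, and Wang [28,29] obtained $O(mn^2+n^3\log n)$ time, at the price of increasing the space from $O(n^2)$ to $O(n^3)$. To our knowledge, their time bound has not been improved. The only faster approximation that we know of is the midpoint rule of Kasperski and Zieliński [21], which has ratio 2.

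This paper presents four algorithms for general graphs.

1. A deterministic exact algorithm takes $O(mn^2)$ time and $O(n^2)$ space (Theorem 3.3). This improves the space of [28,29] for all graphs, and the time when $m=o(n\log n)$.
2. For integer edge lengths whose average is at most $L\ge1$, a deterministic exact algorithm takes $\tilde O(\sqrt L\,mn^{(\omega+1)/2})$ time (Theorem 4.3). Here $\omega$ is an admissible exponent for matrix multiplication, and $\tilde O$ hides factors polylogarithmic in $n$. The bound is $O(\sqrt L\,mn^{1.686})$ by [1], and $O(\sqrt L\,mn^{1.626})$ by the recent preprints [25,26]. The weights may be arbitrary nonnegative reals.
3. For arbitrary lengths and $0<\varepsilon\le1$, a randomized algorithm always returns a point whose maximum regret is at most $1+\varepsilon$ times the optimum. Its expected time is $O(mn\,\varepsilon^{-2}\log(2/\varepsilon)+n^2\log n)$ (Theorem 5.7).
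4. For arbitrary lengths, a randomized exact algorithm takes $\tilde O(mn^{2-\gamma})$ expected time, for any $0<\gamma\le 1$, on instances in which at most $m/n^{\gamma}$ edges contain a point within a factor $1+n^{-(1-\gamma)/2}$ of the optimum (Theorem 5.8). It need not know $\gamma$, and its expected time is $O(mn^2)$ on every instance.

Yu, Lin, and Wang [28] asked whether the gaps between classical location problems and their minmax regret versions can be closed. The third result gives an approximate answer for the 1-median. For fixed $\varepsilon$, its time is a factor $n$ below their bound. It equals the time of the textbook algorithm for the classical problem, which runs Dijkstra's algorithm from every vertex. The error is measured relative to the optimal regret, which can be arbitrarily smaller than the cost of a median.

Section 2 fixes the notation. Section 3 gives the $O(mn^2)$-time algorithm, Section 4 treats integer lengths, and Section 5 develops the two randomized algorithms. Section 6 lists what remains open.

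## 2 Notation and Definitions

We mostly follow the notation of [4,28]. Let $G=(V,E)$ be a connected simple undirected graph with $n\ge2$ vertices, $m$ edges, and nonnegative edge lengths. We write $x\in G$ when $x$ is a vertex or a point inside an edge, and $d(\cdot,\cdot)$ for the shortest-path distance. Every vertex $v$ has a weight interval $[w_v^-,w_v^+]$ with $0\le w_v^-\le w_v^+$. A *scenario* $S$ selects a weight $w_v^S$ from each interval, and $\Sigma$ is the set of scenarios. For $x,y\in G$, let

$$F(S,x)=\sum_{v\in V}w_v^S\,d(v,x),\qquad R(x,y)=\max_{S\in\Sigma}\big(F(S,x)-F(S,y)\big).$$

The *maximum regret* of $x$ is $Z(x)=\max_{y\in G}R(x,y)$. A *minmax regret 1-median* is a point that attains $Z^*=\min_{x\in G}Z(x)$. For an edge $e$, let $Z_e^*=\min_{x\in e}Z(x)$. In every scenario some vertex is a 1-median [17], so $Z(x)=\max_{y\in V}R(x,y)$.

Put $\delta_v=w_v^+-w_v^-$, $\Delta=\sum_v\delta_v$, and $F^-(x)=\sum_v w_v^-d(v,x)$. For a real number $u$, let $(u)^+=\max\{u,0\}$. Maximizing over each weight separately gives the formula of Averbakh and Berman [4], which we write as

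$$R(x,y)=F^-(x)-F^-(y)+A(x,y),\quad\text{where } A(x,y)=\sum_{v\in V}\delta_v\big(d(v,x)-d(v,y)\big)^+. \tag{1}$$

If all edges have length zero, the problem is trivial. Otherwise, every point is at distance zero from a point on an edge of positive length, so only such edges are searched. An edge $e=(a,b)$ of length $l>0$ is identified with $[0,l]$, with $a$ at $0$. For $t\in[0,l]$,

$$d(v,t)=\min\{d(v,a)+t,\ d(v,b)+l-t\}=h_v-|t-p_v|, \tag{2}$$

where $p_v=(d(v,b)+l-d(v,a))/2\in[0,l]$ and $h_v=d(v,a)+p_v$. The points $p_v$ are the *pseudo-nodes* of $e$. By (2), $F^-$ is concave on $e$ and linear between consecutive pseudo-nodes. Throughout, a linear function may have a constant term.

A *hinge* is a function $t\mapsto\beta\,(t-q)^+$, with *position* $q$ and *coefficient* $\beta$. For $v,y\in V$, let $r_{v,y}=(h_v-d(v,y))^+$. By (2), $(d(v,t)-d(v,y))^+=(r_{v,y}-|t-p_v|)^+$. This is a sum of a left, a middle, and a right hinge:

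$$\big(d(v,t)-d(v,y)\big)^+=(t-p_v+r_{v,y})^+-2(t-p_v)^++(t-p_v-r_{v,y})^+. \tag{3}$$

As in the earlier work, arithmetic operations and comparisons on reals take unit time. The randomized algorithms may also draw a uniform index, or a uniform number in $[0,1]$, in unit time.

All our algorithms share the following preprocessing. We compute the distance matrix [16] and the values $F^-(y)$ for $y\in V$. For each $v\in V$, we also compute the list $Y(v)$ of all vertices $y$ in non-decreasing order of $d(v,y)$. This takes $O(mn+n^2\log n)$ time and $O(n^2)$ space, and it is included in the bounds of the theorems. Afterwards, by (1) and (2), $F^-(x)$ and $R(x,y)$ can be evaluated in $O(n)$ time for any $x\in G$ and $y\in V$.

## 3 Minmax Regret 1-Median on a General Graph

Subsection 3.1 recalls where the previous algorithms spend their time. Subsection 3.2 computes $Z_e^*$ in $O(n^2)$ time with no preprocessing beyond that of Section 2.

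### 3.1 The Previous Algorithms

The algorithms of [4] and [28] both compute $Z_e^*$ edge by edge. On an edge, each of the $n$ functions $R(\cdot,y)$ is piecewise linear with $O(n)$ breakpoints. Once the breakpoints of every function are sorted, $Z_e^*$ is obtained in $O(n^2)$ time with the help of Megiddo's algorithm for two-variable linear programming [24].

Averbakh and Berman sort the breakpoints anew on each edge. Yu, Lin, and Wang instead sort the differences $d(v,y)-d(v,a)$, $v\in V$, once for every pair of vertices $a,y$. These $n^2$ lists are responsible for the $n^3\log n$ term and for the cubic space.

### 3.2 The Improved Algorithm

We do not sort the breakpoints of the individual functions. We only distribute them among the intervals between consecutive pseudo-nodes, and we minimize over each interval with its breakpoints unsorted. The distribution is cheap if $v$ is held fixed and $y$ varies. It is stated in a general form, since Section 5 uses it again.

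**Lemma 3.1.** *Let $t_0<\dots<t_K$ be points of an edge, where $1\le K=O(n)$. Let $v_1,\dots,v_s$ be vertices, not necessarily distinct, and let $\beta_1,\dots,\beta_s$ be reals. For $y\in V$, regard*

$$f_y(t)=\sum_{i=1}^s\beta_i\big(d(v_i,t)-d(v_i,y)\big)^+$$

*as a sum of $3s$ hinges by (3). In $O((s+K)n)$ time and space, we can compute the following for all $y\in V$ and $1\le j\le K$: the list of hinges of $f_y$ with positions in $(t_{j-1},t_j)$, and the linear function to which the other hinges of $f_y$ sum on $[t_{j-1},t_j]$. All values $f_y(t_j)$ are obtained within the same bound.*

*Proof.* Fix $i$, and let $y$ run through $Y(v_i)$. The values $r_{v_i,y}$ are non-increasing. Hence the positions of the left, middle, and right hinges form three monotone sequences. Merging each of them with $t_0,\dots,t_K$ locates these $3n$ hinges in $O(n)$ time. Thus all hinges are located in $O(sn)$ time.

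Now fix $y$. On $[t_{j-1},t_j]$, a hinge with position at least $t_j$ vanishes, and a hinge $\beta(t-q)^+$ with $q\le t_{j-1}$ equals $\beta t-\beta q$. A sweep over $j$ that maintains the sums of $\beta$ and $\beta q$ yields the linear functions and the values $f_y(t_j)$ in $O(s+K)$ time. ∎

The next lemma is an application of the prune-and-search method of Megiddo [24] and Dyer [13]. Zemel [30] applies the same method to sums of piecewise linear terms.

**Lemma 3.2.** *Let $g_1,\dots,g_k$ be functions on a closed bounded interval $I$. Suppose that each is given as a linear function plus an unsorted list of hinges with nonnegative coefficients, and that there are $N$ hinges in total. Then the minimum of $g=\max_i g_i$ on $I$, and a point attaining it, can be found in $O(k+N)$ time.*

*Proof.* The function $g$ is convex. To *test* an interior point $q$ of $I$, we compute the values and one-sided derivatives of all $g_i$ at $q$, and from them the one-sided derivatives of $g$. This takes $O(k+N)$ time. Either $q$ is a minimizer and we stop, or we replace $I$ by its part on the side of $q$ that contains the minimizers.

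A hinge whose position is not interior to $I$ is linear on $I$, and it can be absorbed into the linear part of its function. We absorb all such hinges before each round. A round has two steps.

First, if $N>0$, we find the median of the hinge positions in linear time [7], test it, and absorb hinges. This leaves $N'\le N/2$ hinges, so at least $k-N'$ of the functions are linear.

Second, we group the linear functions into at least $(k-N'-1)/2$ disjoint pairs. If some pairs cross in the interior of $I$, we test the median of their crossing points. Afterwards, in at least half of all pairs, one function is no larger than the other throughout $I$. We delete that function, which does not change $g$ on $I$.

The number $k'$ of remaining functions is at most $k-(k-N'-1)/4$. Therefore

$$k'+N'-1\le\tfrac34(k-1)+\tfrac54N'\le\tfrac34(k+N-1).$$

The costs of the rounds decrease geometrically. Unless a test stops the search, we end with one linear function, which is minimized at an endpoint of $I$. ∎

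The two lemmas are combined as follows.

**Algorithm 1.** SOLVE_EDGE($e$)

```
begin
1  t_0 < ... < t_K ← the distinct points among 0, l, and the pseudo-nodes of e
2  compute F⁻(t_j) for j = 0, ..., K
3  apply Lemma 3.1 to the functions A(·, y), y ∈ V
4  for j ← 1 to K do
5      minimize max{R(·, y) : y ∈ V} on [t_{j-1}, t_j] by Lemma 3.2
6  return the best point found and its value
end
```

Since $K\le n+1$, Lines 1–3 take $O(n^2)$ time and space. The only hinges of $A(\cdot,y)$ with negative coefficients are middle hinges. These lie at pseudo-nodes, so they appear in none of the lists. Moreover, $F^-$ is linear on each $[t_{j-1},t_j]$. By (1), the functions in Line 5 therefore have the form required by Lemma 3.2.

Let $N_j$ be the total number of hinges listed for the $j$th interval. Then $\sum_jN_j\le2n^2$, and Lines 4–5 take $O(\sum_j(n+N_j))=O(n^2)$ time. Running Algorithm 1 on all edges in the same working space proves our first theorem.

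**Theorem 3.3.** *On a general graph with known edge lengths and interval vertex weights, a minmax regret 1-median can be found deterministically in $O(mn^2)$ time and $O(n^2)$ space.*

## 4 Minmax Regret 1-Median on a Graph with Integer Lengths

In this section, the edge lengths are integers whose average is at most $L$, where $L\ge1$. The weights remain real. Let $\omega\in[2,3]$ be a constant such that two real $q\times q$ matrices can be multiplied by a bilinear algorithm with $O(q^\omega)$ operations. Every $\omega>2.371339$ is admissible by [1], and every $\omega>9/4$ is admissible by [25,26]. (The exponent is the same over the reals and the complex numbers [8].)

Our target is $\tilde O(\sqrt L\,mn^{(\omega+1)/2})$ time. For $L>n$ this follows from Theorem 3.3. We thus assume $L\le n$, so all distances between vertices are polynomially bounded integers.

### 4.1 A Restricted Matrix Product

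Let $\mathcal R_K=\mathbb R[z]/(z^K-1)$. A *monomial* is an element $\lambda z^j$ with $\lambda$ real and $j$ an integer. It is stored as the pair $(\lambda,\ j\bmod K)$. Two monomials are multiplied in $O(1)$ time, and two arbitrary elements in $\tilde O(K)$ time [10].

The following lemma combines the blocking technique of Matoušek's dominance algorithm [23] with the familiar encoding of distances as exponents (see [2]).

**Lemma 4.1.** *Let $q\le n$ and $K\le q^{3-\omega}$ be positive integers. Suppose that we are given an interval $I_{i,v}\subseteq\mathbb R$ and a monomial $\alpha_{i,v}$ for all $1\le i\le q$ and $v\in V$, and a monomial $\beta_{v,y}$ for all $v,y\in V$. Then all the sums*

$$C_{i,y}=\sum_{v:\ d(v,y)\in I_{i,v}}\alpha_{i,v}\,\beta_{v,y}\in\mathcal R_K$$

*can be computed in $\tilde O(n^2\sqrt{Kq^{\omega-1}})$ time.*

*Proof.* Let $g=\lfloor\sqrt{q^{3-\omega}/K}\rfloor$, so that $1\le g\le n$. Cut each list $Y(v)$ into $g$ blocks of at most $\lceil n/g\rceil$ consecutive vertices. For a pair $(i,v)$, the vertices $y$ with $d(v,y)\in I_{i,v}$ form a contiguous part of $Y(v)$, which is found by binary search. This part contains some blocks completely and meets at most two others.

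Define a $q\times ng$ matrix $P$ and an $ng\times n$ matrix $Q$ over $\mathcal R_K$. Set $P[i,(v,j)]=\alpha_{i,v}$ if the part for $(i,v)$ contains the $j$th block of $Y(v)$ completely. Set $Q[(v,j),y]=\beta_{v,y}$ if $y$ lies in that block. All other entries are zero. Then $(PQ)[i,y]$ is the contribution of the complete blocks to $C_{i,y}$.

The product $PQ$ splits into $O(gn^2/q^2)$ products of $q\times q$ matrices. A bilinear algorithm over $\mathbb R$ is also valid over $\mathcal R_K$, so these take $\tilde O(Kgn^2q^{\omega-2})$ time.

Each pair $(i,v)$ has $O(n/g)$ remaining terms. Each such term is a monomial and changes one coefficient of one sum. Adding them individually takes $O(qn^2/g)$ time. By the choice of $g$, both $Kgq^{\omega-2}$ and $q/g$ are $O(\sqrt{Kq^{\omega-1}})$. ∎

### 4.2 The Algorithm

We first double all edge lengths, which only scales the instance. All distances between vertices are now even, so all pseudo-nodes and all hinge positions in (3) are integers. Consequently, every $R(\cdot,y)$ is linear between consecutive integer points of an edge. It is therefore enough to evaluate these functions at the integer points, and we do so for many edges at once.

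**Lemma 4.2.** *For any $q\le n$ edges whose doubled lengths are at most an integer $K$, the values $Z_e^*$ and points attaining them can be computed in $\tilde O(n^2\sqrt{Kq^{\omega-1}})$ total time.*

*Proof.* If $K>q^{3-\omega}$, then $q<\sqrt{Kq^{\omega-1}}$, and it suffices to run Algorithm 1 on each edge. Assume that $K\le q^{3-\omega}$.

Consider one of the edges $e=(a,b)$, of length $l\le K$, and a vertex $y$. For $0<j<l$, let $\sigma_j$ be the total coefficient of the hinges of $A(\cdot,y)$ at position $j$.

If $d(v,y)\ge h_v$, the three hinges of $v$ cancel. Otherwise, the left hinge is at $d(v,y)-d(v,a)<p_v$, and it is interior to $e$ exactly when $d(v,y)>d(v,a)$. The right hinge is at $l+d(v,b)-d(v,y)>p_v$, and it is interior exactly when $d(v,y)>d(v,b)$. Hence

$$\begin{aligned}\sum_{0<j<l}\sigma_jz^j={}&\sum_{v:\ d(v,a)<d(v,y)<h_v}\delta_vz^{-d(v,a)}\cdot z^{d(v,y)}\\&+\sum_{v:\ d(v,b)<d(v,y)<h_v}\delta_vz^{\,l+d(v,b)}\cdot z^{-d(v,y)}\\&-\sum_{v:\ 0<p_v<l,\ d(v,y)<h_v}2\delta_vz^{p_v}\cdot1 .\end{aligned}$$

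Each of the three sums has the form of Lemma 4.1, with the edges as the indices $i$. In the third sum, we take $\alpha_{i,v}=0$ unless $0<p_v<l$. The exponent of every product lies strictly between $0$ and $K$, so reduction modulo $z^K-1$ loses nothing. Three applications of Lemma 4.1 thus give all $\sigma_j$, for all $q$ edges and all $y$.

Next,

$$A(a,y)=\sum_{v:\ d(v,y)<d(v,a)}\delta_vd(v,a)\cdot1-\sum_{v:\ d(v,y)<d(v,a)}\delta_v\cdot d(v,y),$$

and similarly for $b$. Four more applications, with constant monomials, give all values $A(a,y)$ and $A(b,y)$.

The function $A(t,y)-\sum_{0<j<l}\sigma_j(t-j)^+$ is linear on $[0,l]$, so it is determined by its values at the endpoints. Using prefix sums, we obtain $A(t,y)$ for $t=0,1,\dots,l$ in $O(K)$ time per pair $(e,y)$. The values $F^-(t)$ take $O(nK)$ time per edge. By (1), we now know the $n$ linear functions $R(\cdot,y)$ on each unit interval, and Lemma 3.2 minimizes their maximum in $O(n)$ time.

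These last steps take $O(qnK)$ time in total. This is within the stated bound, since $q\le n$ and $K\le\sqrt{Kq^{3-\omega}}\le\sqrt{Kq^{\omega-1}}$. ∎

It remains to group the edges. For each power $K$ of two, the edges with doubled length in $(K/2,K]$ form a class. There are $O(\log n)$ nonempty classes. We cut each class into batches of $n$ edges and at most one smaller batch. The number of batches is $J=O(m/n+\log n)$, which is $\tilde O(m/n)$ because $G$ is connected.

Let the $i$th batch have $q_i$ edges and parameter $K_i$. Then $\sum_iK_iq_i\le4mL$. Since $q_i\le n$, the Cauchy–Schwarz inequality gives

$$\sum_{i=1}^Jn^2\sqrt{K_iq_i^{\omega-1}}\le n^{1+\omega/2}\sum_{i=1}^J\sqrt{K_iq_i}\le n^{1+\omega/2}\sqrt{4mLJ}=\tilde O\big(\sqrt L\,mn^{(\omega+1)/2}\big).$$

Applying Lemma 4.2 to every batch thus yields the following theorem.

**Theorem 4.3.** *If the edge lengths are integers whose average is at most $L\ge1$, a minmax regret 1-median can be found deterministically in $\tilde O(\sqrt L\,mn^{(\omega+1)/2})$ time.*

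This is polynomially below $mn^2$ whenever $L\le n^{3-\omega-\gamma}$ for a constant $\gamma>0$. With the exponent of [25,26], the condition becomes $L\le n^{3/4-\gamma}$.

## 5 Minmax Regret 1-Median by Random Sampling

We return to arbitrary edge lengths. Subsection 5.1 replaces each edge by $O(1/\varepsilon)$ candidate points. Subsection 5.2 uses them to compute a lower bound on $Z_e^*$ that is always valid and usually nearly tight. Subsections 5.3 and 5.4 use this bound to discard edges. Throughout, $0<\varepsilon\le1$ and

$$\tau(\varepsilon)=n\,\varepsilon^{-2}\log_2(2/\varepsilon).$$

### 5.1 Candidate Points

Let $S^\circ$ be the scenario in which every weight is the midpoint of its interval, and let $c\in V$ be a 1-median under $S^\circ$. The vertex $c$, all values $R(c,y)$ with $y\in V$, and $Z(c)$ are computed in $O(n^2)$ time. For $x,y\in G$, define

$$D(x,y)=\sum_{v\in V}\delta_v\,|d(v,x)-d(v,y)|.$$

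The function $D$ satisfies the triangle inequality. By (1),

$$D(x,y)=R(x,y)+R(y,x)\le Z(x)+Z(y). \tag{4}$$

The first lemma is the midpoint bound of Kasperski and Zieliński. We include its short proof for the present setting.

**Lemma 5.1 [21].** $Z(c)\le2Z^*$.

*Proof.* Since $(u)^+=(u+|u|)/2$, formula (1) gives $R(x,y)=F(S^\circ,x)-F(S^\circ,y)+D(x,y)/2$. Hence $R(c,x)\le R(x,c)$ for all $x\in G$. By the definition of $R$, we have $R(c,y)\le R(c,x)+R(x,y)$. Thus $R(c,y)\le2Z(x)$ for all $x$ and $y$. ∎

If $Z(c)=0$, then $c$ is optimal and we stop. Otherwise, $Z^*>0$ and $\Delta>0$. Put

$$U=2Z(c),\qquad\rho=2U/\Delta.$$

Then $2Z^*\le U\le4Z^*$. The next lemma is the structural fact behind our approach. It says that a point of small regret is close to a vertex, however long its edge is.

**Lemma 5.2.** *If $x$ is the point $t$ of an edge $(a,b)$ of length $l$, then $Z(x)\ge\Delta\,t(l-t)/l$.*

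*Proof.* Let $\theta=t/l$. By concavity, $F^-(x)\ge(1-\theta)F^-(a)+\theta F^-(b)$. Thus, by (1),

$$Z(x)\ge(1-\theta)R(x,a)+\theta R(x,b)\ge(1-\theta)A(x,a)+\theta A(x,b).$$

By (2), every vertex $v$ satisfies $d(v,x)-d(v,a)=\theta l$ or $d(v,x)-d(v,b)=(1-\theta)l$. In either case, $v$ contributes at least $\delta_v\theta(1-\theta)l$ to the right-hand side. ∎

Call a vertex $a$ *near* if $D(a,c)\le4U$. The near vertices are found in $O(n^2)$ time. Let $K=\lceil16/\varepsilon\rceil$. For an edge $e$ of length $l$ and a near endpoint $a$, consider the segment of $e$ that starts at $a$ and has length $\min\{l/2,\rho\}$. Let $X(e,a)$ consist of the $K+1$ points that divide this segment into $K$ equal parts. The points in these at most two sets are the *candidates* of $e$.

**Lemma 5.3.** *If $Z_e^*\le U$, then $e$ has a candidate $x'$ with $Z(x')\le Z_e^*+\varepsilon U/8$.*

*Proof.* Let $x\in e$ attain $Z_e^*$. Let $a$ be an endpoint whose distance $t$ from $x$ along $e$ is at most $l/2$. Lemma 5.2 gives $\Delta t/2\le U$, that is, $t\le\rho$. By (4),

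$$D(a,c)\le D(a,x)+D(x,c)\le\Delta\rho+Z(x)+Z(c)\le4U.$$

Thus $a$ is near, and $x$ lies between two consecutive points of $X(e,a)$. By concavity, one of these two points, say $x'$, has $F^-(x')\le F^-(x)$. Also, $|d(v,x')-d(v,x)|\le\rho/K$ for all $v$. Hence $A(x',y)\le A(x,y)+\Delta\rho/K$ for all $y$. Since $\Delta\rho/K\le\varepsilon U/8$, the claim follows from (1). ∎

### 5.2 Computing Lower Bounds

For a candidate $x$, we look for a vertex $y$ that nearly maximizes $R(x,y)$. The terms of $A(x,y)$ can be far larger than $Z^*$, so we sample the terms of $A(x,y)-A(c,y)$ instead. Sampling differences of distances goes back at least to Indyk's work on the classical 1-median [20], and sampling relative to a rough solution is standard in the construction of coresets [15]. In our setting, Lemma 5.2 is what makes the error proportional to the regret.

Fix a near vertex $a$. Let

$$u_v=|d(v,a)-d(v,c)|+\rho,\qquad M=\sum_{v\in V}\delta_vu_v=D(a,c)+2U\le6U.$$

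A *sample of size $s$ for $a$* consists of independent random vertices $v_1,\dots,v_s$, each equal to $v$ with probability $\delta_vu_v/M$. After $O(n)$ preparation, each of them is drawn in $O(1)$ time by the alias method [27]. For $x\in X(e,a)$ and $y\in V$, the sample defines the estimate

$$\tilde R(x,y)=R(c,y)+F^-(x)-F^-(c)+\frac1s\sum_{i=1}^s\xi_i, \tag{5}$$

where

$$\xi_i=\frac{M}{u_{v_i}}\Big[\big(d(v_i,x)-d(v_i,y)\big)^+-\big(d(v_i,c)-d(v_i,y)\big)^+\Big].$$

**Lemma 5.4.** *Let $x\in X(e,a)$, $\eta>0$, and $W\subseteq V$. Let $k$ be a positive integer with $k\le|W|\le Kk$. Draw a sample of size $s$ for $a$, and let $W'$ consist of the $k$ vertices $y\in W$ with the largest estimates $\tilde R(x,y)$. Then, with probability at least $1-2(K+1)\exp(-s\eta^2/72)$,*

$$\max_{y\in W'}R(x,y)\ge\max_{y\in W}R(x,y)-2\eta U.$$

*Proof.* For fixed $y$, each $\xi_i$ has mean $A(x,y)-A(c,y)$. By (1), $\tilde R(x,y)$ therefore has mean $R(x,y)$. Since $|d(v,x)-d(v,c)|\le u_v$ for all $v$, we have $|\xi_i|\le M\le6U$.

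Call $y$ *bad* if $|\tilde R(x,y)-R(x,y)|>\eta U$. Hoeffding's inequality [19] states that the average of $s$ independent variables with values in an interval of length $H$ deviates from its mean by more than $\lambda$ with probability at most $2\exp(-2s\lambda^2/H^2)$. With $H=12U$, each vertex is bad with probability at most $p=2\exp(-s\eta^2/72)$.

Let $y^*$ maximize $R(x,\cdot)$ over $W$. By Markov's inequality, $W$ has $k$ or more bad vertices with probability at most $|W|p/k\le Kp$. Hence, with probability at least $1-(K+1)p$, the vertex $y^*$ is not bad and $W'$ contains a vertex $y$ that is not bad. In this event, either $y^*\in W'$ or

$$R(x,y)\ge\tilde R(x,y)-\eta U\ge\tilde R(x,y^*)-\eta U\ge R(x,y^*)-2\eta U. \qquad ∎$$

We apply Lemma 5.4 repeatedly, in the manner of the median elimination algorithm of Even-Dar, Mannor, and Mansour [14]. Round 0 is shared by all points of $X(e,a)$, which saves a factor of about $K$. Round $i\ge0$ uses the parameters

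$$\eta_i=\frac{\varepsilon}{64}\Big(\frac34\Big)^i,\qquad s_i=\Big\lceil72\,\eta_i^{-2}\big(i+7+2\log_2(K+1)\big)\Big\rceil.$$

**Algorithm 2.** LOWER_BOUND($e,\varepsilon$)

```
begin
1   λ ← U
2   for each near endpoint a of e do
3       draw one sample of size s_0 for a
4       compute the estimates (5) for all x ∈ X(e,a) and y ∈ V
5       for each x ∈ X(e,a) do
6           W ← the ⌈n/K⌉ vertices with the largest estimates for x;  i ← 1
7           while |W| > 1 do
8               draw a new sample of size s_i for a
9               keep the ⌈|W|/2⌉ vertices of W with the largest new estimates for x
10              i ← i + 1
11          y(x) ← the vertex left in W
12          λ ← min{λ, R(x, y(x)) − εU/8}      // R is evaluated exactly
13  return λ
end
```

**Lemma 5.5.** *Suppose that $\tau(\varepsilon)\le n^2$. Algorithm 2 takes $O(\tau(\varepsilon))$ time. Its output always satisfies $\lambda\le Z_e^*$. With probability at least $15/16$, it also satisfies $\lambda\ge\min\{U,\ Z_e^*-\varepsilon U/4\}$.*

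*Proof.* If $Z_e^*>U$, then $\lambda\le U<Z_e^*$. Otherwise, the candidate $x'$ of Lemma 5.3 gives $\lambda\le Z(x')-\varepsilon U/8\le Z_e^*$.

Every round keeps at least a fraction $1/K$ of its vertices, and its sample is independent of the set on which it operates. So Lemma 5.4 applies to every round. There are at most $2(K+1)$ candidates. The probability that the conclusion of Lemma 5.4 fails for some candidate in some round is at most

$$4(K+1)^2\sum_{i\ge0}\exp(-s_i\eta_i^2/72)\le4\sum_{i\ge0}2^{-i-7}=\frac1{16}.$$

If no failure occurs, every candidate $x$ satisfies

$$R(x,y(x))\ge Z(x)-2U\sum_{i\ge0}\eta_i=Z(x)-\varepsilon U/8\ge Z_e^*-\varepsilon U/8.$$

This gives the stated lower bound on $\lambda$.

We turn to the time. The assumption implies $K=O(\sqrt n)$. The part of the sum in (5) that depends on $x$ is a function $f_y$ as in Lemma 3.1. The part that depends on $c$ takes $O(s_0n)$ time for all $y$, and the values $F^-(x)$ take $O(Kn)$ time. Thus Lines 3–4 take $O((s_0+K)n)=O(\tau(\varepsilon))$ time. With linear-time selection, Lines 6 and 12 take $O(n)$ time per candidate.

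Let $k=\lceil n/K\rceil$. If round $i\ge1$ is executed, it starts with $|W|=\lceil k/2^{i-1}\rceil\le4k/2^i$ and takes $O(|W|s_i)$ time. For one candidate, the while-loop therefore takes time

$$O\Big(k\,\varepsilon^{-2}\sum_{i\ge1}(8/9)^i(i+\log K)\Big)=O(k\,\varepsilon^{-2}\log K).$$

There are $O(K)$ candidates and $Kk=O(n)$, so the total is $O(\tau(\varepsilon))$. ∎

### 5.3 The Approximation Algorithm

We maintain the best point $\hat x$ found so far and its exact value $B=Z(\hat x)$. Initially $\hat x=c$, so $B\le U$ at all times. The next procedure solves a random edge exactly and uses the result to discard other edges by cheap tests. This is a standard device in randomized optimization; see, for example, [11,18].

**Algorithm 3.** REFINE($E',\varepsilon$)

```
begin
1  H ← E'                  // the set E' itself is not changed
2  while H ≠ ∅ do
3      remove a uniformly random edge f from H
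4      run SOLVE_EDGE(f), and update the best point and B if Z*_f < B
5      for each e ∈ H do
6          if LOWER_BOUND(e, ε) ≥ B − εU/4 then remove e from H
end
```

**Lemma 5.6.** *Suppose that $\tau(\varepsilon)\le n^2$. Algorithm 3 always ends with $B\le Z_e^*+\varepsilon Z^*$ for every $e\in E'$. Its expected time is $O(|E'|\,\tau(\varepsilon)+n^2\log n)$.*

*Proof.* The value $B$ never increases. After Line 4, we have $B\le Z_f^*$. If $e$ is removed in Line 6, Lemma 5.5 gives $B\le Z_e^*+\varepsilon U/4\le Z_e^*+\varepsilon Z^*$. This proves the first claim.

Consider an iteration that starts with a set $H$. In expectation, at least $|H|/2$ of its edges $e$, counting $f$, satisfy $Z_e^*\ge Z_f^*$. After Line 4, each of them has

$$\min\{U,\ Z_e^*-\varepsilon U/4\}\ge B-\varepsilon U/4.$$

By Lemma 5.5, each of them leaves $H$ with probability greater than $1/2$. Hence the expected size of $H$ after $j$ iterations is at most $(3/4)^j|E'|$.

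It follows that the expected number of calls to Algorithm 2 is at most $4|E'|$. The expected number of calls to Algorithm 1 is at most $\sum_{j\ge0}\min\{1,(3/4)^jm\}=O(\log n)$. ∎

If $\tau(\varepsilon)\le n^2$, we run Algorithm 3 on all edges of positive length and return $\hat x$. Otherwise, Theorem 3.3 solves the problem exactly in $O(mn^2)=O(m\tau(\varepsilon))$ time. This establishes the approximation result.

**Theorem 5.7.** *For arbitrary nonnegative edge lengths and any $0<\varepsilon\le1$, a point $\hat x$ with $Z(\hat x)\le(1+\varepsilon)Z^*$ can be found, together with $Z(\hat x)$, in*

$$O\big(mn\,\varepsilon^{-2}\log(2/\varepsilon)+n^2\log n\big)$$

*expected time. The approximation guarantee holds for every outcome of the random choices.*

### 5.4 An Adaptive Exact Algorithm

Define the *gap* of an edge $e$ as $g_e=\min\{1,\ Z_e^*/Z^*-1\}$, and let $\tau(0)=\infty$. By halving $\varepsilon$ repeatedly, we can discard each edge at an accuracy comparable to its gap.

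**Algorithm 4.** ADAPTIVE_MEDIAN($G$)

```
begin
1  E' ← the edges of positive length;  ε ← 1
2  while τ(ε) ≤ n² do
3      REFINE(E', ε)
4      for each e ∈ E' do
5          if LOWER_BOUND(e, ε) ≥ B then remove e from E'
6      ε ← ε/2
7  for each e ∈ E' do run SOLVE_EDGE(e), and update the best point and B
8  return the best point
end
```

An edge is removed from $E'$ only if $Z_e^*\ge B$. Thus, at all times, either $B=Z^*$ or $E'$ contains an edge with $Z_e^*=Z^*$. After Line 7, the best point is therefore optimal. Together with Lemma 5.6, the same invariant shows that $B\le(1+\varepsilon)Z^*$ after Line 3.

To bound the time, call each iteration of the while-loop a *phase*. There are $O(\log n)$ phases. Given the set $E'$ at its start, a phase takes $O(n^2\log n+|E'|\tau(\varepsilon))$ expected time. We charge $\tau(\varepsilon)$ to each edge of $E'$. We regard Line 7 as one more phase, in which each remaining edge is charged $n^2<\tau(\varepsilon)$. Since

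$$4\tau(\varepsilon)\le\tau(\varepsilon/2)\le8\tau(\varepsilon),$$

the total charge to any edge is $O(n^2)$.

Now suppose that $g_e>0$. In any iteration with $\varepsilon\le g_e/2$, after Line 3 we have

$$Z_e^*-\varepsilon U/4\ge(1+2\varepsilon)Z^*-\varepsilon Z^*\ge B.$$

Since also $U\ge B$, Lemma 5.5 shows that $e$ survives this iteration with probability at most $1/16$, whatever happened before.

Let $\varepsilon_e$ be the largest power of two not exceeding $g_e/2$. Then $\varepsilon_e>g_e/4$, so $\tau(\varepsilon_e)\le64\tau(g_e)$. The phases with $\varepsilon>\varepsilon_e$ charge $O(\tau(\varepsilon_e))$ to $e$ in total. The expected charge in the other phases is at most $\sum_{j\ge0}16^{-j}8^j\tau(\varepsilon_e)=2\tau(\varepsilon_e)$. Hence the expected charge to $e$ is $O(\min\{n^2,\tau(g_e)\})$. Each of these terms is at least $n$, so their sum also covers the $mn$ term of the preprocessing. Summing over the edges gives our last theorem.

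**Theorem 5.8.** *For arbitrary nonnegative edge lengths, there is a randomized algorithm that always returns a minmax regret 1-median. If $Z^*=0$, it takes $O(mn+n^2\log n)$ time. Otherwise, its expected time is*

$$O\Big(n^2\log^2n+\sum_{e\in E}\min\big\{n^2,\ n\,g_e^{-2}\log(2/g_e)\big\}\Big),$$

*where a term with $g_e=0$ is read as $n^2$.*

This bound is always $O(mn^2)$. If at most $m/n^\gamma$ edges have a gap below $n^{-(1-\gamma)/2}$, where $0<\gamma\le1$, it is $\tilde O(mn^{2-\gamma})$.

## 6 Concluding Remarks

For the exact problem with arbitrary real lengths, our worst-case bound is $O(mn^2)$. It improves the previous time by at most a logarithmic factor. Our polynomial improvements need short integer lengths, an approximate answer, or few nearly optimal edges. Whether $O(mn^{2-\gamma})$ time is possible on all instances, for some constant $\gamma>0$, remains open. By Theorem 5.8, the difficulty is confined to instances in which $m/n^{o(1)}$ edges contain points within a factor $1+n^{-1/2+o(1)}$ of the optimum. It is also open whether the bound of Theorem 5.7 can be attained deterministically.
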